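# Global enclosures of the arctangent loss with a data-independent number of cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chord relaxations and bisection enclose the global minimum of the arctangent general least deviations (GLDM) loss on a bounded coefficient box, but the number of boxes depends on the data. For $N$ residuals affine in $q$ coefficients and $0<\varepsilon\le1$, we prove that a relative gap $\varepsilon$ can always be certified on at most $(3072q^3/\varepsilon)^q$ polyhedral cells. The bound is independent of $N$, the design, the weights, the scale and the box, which may be all of $\mathbb R^q$. It holds for all continuous nondecreasing losses $\phi$ with $\phi(0)=0$ and $\phi(t)/t^2$ nonincreasing. For $\varepsilon\le1/15$, some arctangent instances require $(\sqrt q/(200\varepsilon))^q$ cells from every method that bounds each term by a convex function on convex cells. For fixed $q\ge2$, a deterministic algorithm computes an arctangent enclosure with $O(\varepsilon^{-q})$ cells in $O(N\log N+N\varepsilon^{-q})$ exact real operations. Termwise bounds on coordinate boxes admit no data-independent count, even with twelve observations and two coefficients.

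**Keywords.** Robust identification, Global optimization, Branch and bound, Cuttings, Certificate complexity, Model selection.

**2010 Mathematics Subject Classification.** 90C26, 65G20, 68U05, 62J05.

## 1. Introduction

A ranking of models by a nonconvex criterion can be verified only if lower bounds are available at an acceptable cost. Tola et al. [17] obtain such bounds for the arctangent GLDM loss by replacing each term with a chord on a subbox of coefficients. Their main result, Theorems 4.2 and 4.5 of [17], is that bisection closes any positive gap on a compact box in finitely many steps. The count implicit in that argument grows with the box, the features and the reciprocal of the loss scale. Unrestricted minima are outside its scope. We ask how many cells such a certificate needs in the worst case.

The known counts for related criteria also depend on the data. Exact methods use hyperplane arrangements [10, 17], and recent mixed-integer formulations have trees with $O(N^{q+1})$ nodes [12, 19]. Spatial branch and bound is used for truncated losses [7], and cluster estimates for such searches involve constants of the particular objective [18]. Random sampling gives fast approximations for Tukey regression, under bounds on the data or the solution [5, 8], and for linear programs with violated constraints [1]. These sampling guarantees hold with a stated probability and do not supply a deterministic lower bound for the full criterion.

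We remove the dependence on the data. Let $K(q,\varepsilon)$ be the worst-case number of convex cells needed to certify relative gap $\varepsilon$ for the arctangent loss by termwise convex bounds. Theorems 4.3 and 5.1 give

$$\Big(\frac{\sqrt q}{200\,\varepsilon}\Big)^q\le K(q,\varepsilon)\le\Big(\frac{3072\,q^3}{\varepsilon}\Big)^q,\qquad 0<\varepsilon\le\tfrac1{15}. \tag{1.1}$$

The upper bound needs only interval estimates, allows unbounded boxes and covers the usual robust losses. For fixed $q\ge2$, Theorem 4.4 attains the order $\varepsilon^{-q}$ deterministically, with a number of real operations that is nearly linear in $N$ for the arctangent loss. Proposition 5.3 shows that no branching rule on coordinate boxes can give the chord bound of [17] a data-independent count. We know of no earlier bound of the form (1.1) for these criteria.

The central step caps the individual losses so that the minimum is unchanged and the caps sum to at most $2(q+1)$ times that minimum. The coefficient space is then cut along level sets of the capped losses. The tools come from optimal design [9], sensitivity bounds at a single scale [8], cuttings [3, 4] and range reduction [14], and each is credited where it is used.

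## 2. Identification problem and certificates

2.1. **Affine residuals and subquadratic losses.** Let $B\subseteq\mathbb R^q$ be a nonempty closed box, with infinite endpoints allowed. Put

$$F(\theta)=\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta)=\phi_i(|r_i(\theta)|),\qquad r_i(\theta)=y_i-X_i\theta,\qquad F^\star=\inf_BF. \tag{2.1}$$

Throughout, each $\phi_i:[0,\infty)\to[0,\infty)$ is *subquadratic*: it is continuous and nondecreasing, $\phi_i(0)=0$, and $\phi_i(t)/t^2$ is nonincreasing for $t>0$. An *arctangent instance* has $\phi_i(t)=v_i\arctan(t/a)$ with $a>0$ and $0\le v_i\le1$, as in [17].

Every continuous nondecreasing concave function of $t$ or of $t^2$ that vanishes at zero is subquadratic. This includes the inverse-power family of [17] and the Huber, Cauchy, Tukey and capped quadratic losses. A penalty that is a sum of squares of affine forms, such as that in [17, (10.3)], is represented by additional rows with loss $t^2$. If $\phi$ is subquadratic and $c\ge0$, so is $\min\{\phi,c\}$.

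For $s\ge0$ define $T_i(s)=\sup\{t\ge0:\phi_i(t)\le s\}\in[0,\infty]$. Then $f_i(\theta)\le s$ if and only if $|r_i(\theta)|\le T_i(s)$.

**Lemma 2.1** (Attainment). *The infimum $F^\star$ is attained at some $\theta^\star\in B$.*

*Proof.* Take a minimizing sequence along which each $|r_i|$ converges to some $t_i\in[0,\infty]$, and let $I=\{i:t_i<\infty\}$. Consider the vectors $(s_i)_{i\in I}$ for which some $\theta\in B$ satisfies $|r_i(\theta)|\le s_i$ for all $i\in I$. They form a projection of a polyhedron, which is closed and therefore contains $(t_i)_{i\in I}$. The corresponding point has $|r_i(\theta)|\le t_i$ for every $i$. Monotonicity and continuity give $F(\theta)\le F^\star$. □

2.2. **Termwise certificates.** An *$\varepsilon$-certificate* is a finite cover of $B$ by closed convex cells $C\subseteq B$, together with convex functions $g_{i,C}:C\to\mathbb R$ such that

$$g_{i,C}\le f_i\quad(1\le i\le N),\qquad \sum_i g_{i,C}\ge(1-\varepsilon)F^\star\qquad\text{on }C. \tag{2.2}$$

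It is an *interval certificate* if each $g_{i,C}$ is the constant $\inf_Cf_i$. The definition also admits shifted chords with any dual witness, and the exact convex envelope of each term. In particular, if Algorithm 1 of [17] stops with gap at most $\varepsilon F^\star$, its discarded and queued boxes form an $\varepsilon$-certificate.

The number $K(q,\varepsilon)$ is the supremum, over arctangent instances on bounded boxes in $\mathbb R^q$, of the least number of cells in an $\varepsilon$-certificate.

2.3. **Computational model.** We count exact real arithmetic operations, comparisons, and evaluations of $T_i$ and $\phi_i$, including the limit $\phi_i(\infty)$. Constants in $O_q$ and $\Theta_q$ depend only on $q$.

A *simplex* means an intersection of at most $q+1$ closed halfspaces with nonempty interior, and it may be unbounded. A hyperplane *crosses* a simplex if it meets its interior. For a finite multiset $H$ of hyperplanes and $u\ge1$, a *$(1/u)$-cutting* is a finite cover of $\mathbb R^q$ by simplices, each crossed by at most $|H|/u$ members of $H$.

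We use two published algorithms, both deterministic.

- For $q\ge2$ and $1\le u\le|H|$, a $(1/u)$-cutting with $O_q(u^q)$ simplices can be computed in $O_q(|H|u^{q-1})$ operations [3]. Degenerate inputs are handled by the usual symbolic perturbation.
- A linear program with $n$ constraints and at most $q+1$ variables can be solved in $O_q(n)$ operations [11].

## 3. Residual caps near the minimum

3.1. **Ranges of the individual losses.** Different terms can be largest at different points of a set. The following inequality limits that effect. It is a form of the single-scale sensitivity bounds in [8], proved here by the determinant argument of Kiefer and Wolfowitz [9].

**Lemma 3.1** (Sum of the maxima). *For every nonempty $A\subseteq\mathbb R^q$,*

$$\sum_i\sup_Af_i\le(q+1)\sup_AF. \tag{3.1}$$

*Proof.* By choosing one point of $A$ for each $i$, it suffices to treat finite $A$. Write $z_\theta=(\theta,1)$, and let $E$ be the span of these vectors for $\theta\in A$, with dimension $k\le q+1$.

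Choose a probability distribution $\nu$ on $A$ that maximizes the determinant of $M=\mathbb E_\nu z_\theta z_\theta^{\mathsf T}$ as an operator on $E$. The maximum is positive. The derivative of $\log\det M$ in the direction of the point mass at $\theta$ is $z_\theta^{\mathsf T}M^{-1}z_\theta-k$, so this quantity is nonpositive for every $\theta\in A$.

On $A$ we can write $r_i(\theta)=w_i^{\mathsf T}z_\theta$ with $w_i\in E$. With $m_i=\max_A|r_i|$, the Cauchy–Schwarz inequality gives

$$m_i^2\le k\,w_i^{\mathsf T}Mw_i\le(q+1)\,\mathbb E_\nu r_i^2.$$

If $m_i>0$, subquadratic growth gives $\phi_i(t)\ge\phi_i(m_i)t^2/m_i^2$ on $[0,m_i]$. Hence $\max_Af_i=\phi_i(m_i)\le(q+1)\mathbb E_\nu f_i$, which also holds when $m_i=0$. Sum over $i$. □

3.2. **Capping without changing the minimum.** For $c\in[0,\infty)^N$, put

$$f_i^c=\min\{f_i,c_i\},\qquad F^c=\sum_if_i^c,\qquad W=\sum_ic_i.$$

Call $c$ *admissible* if $f_i(\theta)\le c_i$ for all $i$ whenever $\theta\in B$ and $F(\theta)\le2F^\star$. Evaluation at $\theta^\star$ shows that admissible caps have $W\ge F^\star$.

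**Lemma 3.2** (Exact truncation). *Suppose $F^\star>0$. Every admissible $c$ satisfies $\min_BF^c=F^\star$. Moreover, there is an admissible $c$ with $W\le2(q+1)F^\star$.*

*Proof.* On $A=\{\theta\in B:F(\theta)\le2F^\star\}$ we have $F^c=F$. If $\theta\in B\setminus A$, the segment from $\theta^\star$ to $\theta$ contains a point $\theta'$ with $F(\theta')=2F^\star$. Each $f_i^c$ is a nondecreasing function of the convex function $|r_i|$. Therefore

$$f_i^c(\theta')\le\max\{f_i^c(\theta^\star),f_i^c(\theta)\}\le f_i^c(\theta^\star)+f_i^c(\theta).$$

Summation gives $2F^\star\le F^\star+F^c(\theta)$, which proves the first assertion. For the second, take $c_i=\sup_Af_i$ and apply Lemma 3.1. □

An additive error proportional to $W$ in the capped problem is thus a relative error in the original problem. The conclusion holds on all of $B$, so distant coefficients need no separate treatment.

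## 4. Global enclosures on cuttings

4.1. **Level hyperplanes.** Given caps with $W>0$ and $0<\eta\le1$, set $\delta=\eta W/(2N)$. Let $H(c,\eta)$ be the multiset of hyperplanes

$$r_i(\theta)=\pm T_i(k\delta), \tag{4.1}$$

taken over rows with $X_i\ne0$ and integers $k\ge1$ with $k\delta<c_i$ and $T_i(k\delta)<\infty$. It has at most $2W/\delta=4N/\eta$ members. For a simplex $\Delta$, write

$$L^c(\Delta)=\sum_i\inf_\Delta f_i^c.$$

**Lemma 4.1** (Total oscillation). *If at most $N$ members of $H(c,\eta)$ cross $\Delta$, then*

$$L^c(\Delta)\le F^c(\theta)\le L^c(\Delta)+\eta W\qquad(\theta\in\Delta). \tag{4.2}$$

*Proof.* Let $n_i$ count the crossing members that come from row $i$. Suppose $\inf_\Delta f_i^c<k\delta<\sup_\Delta f_i^c$ for an integer $k$. Then $k\ge1$, $k\delta<c_i$, $X_i\ne0$ and $T_i(k\delta)<\infty$. By continuity, the interior of $\Delta$ contains points with $|r_i|\le T_i(k\delta)$ and points with $|r_i|>T_i(k\delta)$. One of the two hyperplanes (4.1) therefore crosses $\Delta$.

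It follows that at most $n_i$ multiples of $\delta$ lie strictly between the infimum and the supremum of $f_i^c$. Their difference is at most $(n_i+1)\delta$. The sum of these differences is at most $2N\delta=\eta W$. □

4.2. **A bound in every dimension.** Cuttings of size $O_q(u^q)$ are due to Chazelle and Friedman [4], and their dependence on the dimension is studied in [6]; see also the container bound in [2]. We need an explicit constant that allows degeneracies, so we include a proof by the two-level sampling method of [4].

**Lemma 4.2** (Explicit cuttings). *For every finite multiset $H$ of hyperplanes in $\mathbb R^q$ and every $u\ge1$, there is a $(1/u)$-cutting with at most $2(96q^2u)^q$ simplices.*

*Proof.* We first cover a bounded simplex $S$. Assume $H$ is nonempty, let $\mu(\Delta)$ be the fraction of $H$ that crosses $\Delta$, and put $b=2q^2$.

*Triangulation.* A finite multiset $R$ of hyperplanes divides $S$ into $q$-dimensional polytopes. Write $p(Q)$ for the lexicographically least point of a polytope $Q$. Consider all flags of faces $P_0\subset\dots\subset P_q$, where $P_q$ is one of these polytopes, $\dim P_j=j$, and $p(P_j)\notin P_{j-1}$ for $j\ge1$. Let $\mathcal T(R)$ consist of the simplices $\operatorname{conv}\{p(P_0),\dots,p(P_q)\}$.

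A polytope $Q$ is the union of the pyramids with apex $p(Q)$ over the facets that miss $p(Q)$. By induction on dimension, $\mathcal T(R)$ covers $S$. No member of $R$ crosses any of its simplices.

For each flag there are hyperplanes $h_1,\dots,h_q$, belonging to $R$ or bounding $S$, with $\operatorname{aff}P_j=h_{j+1}\cap\dots\cap h_q$ for $j<q$. Given these hyperplanes and $P_{j-1}$, there are at most two choices of $P_j$. Hence

$$|\mathcal T(R)|\le\{2(|R|+q+1)\}^q. \tag{4.3}$$

*Defining sets.* Fix $\Delta\in\mathcal T(R)$ and a flag that produces it. The points of $\operatorname{aff}P_j$ lexicographically smaller than $p(P_j)$ form a convex set disjoint from $P_q$. All constraints of $P_q$ hold at $p(P_j)$. By Helly's theorem in $\operatorname{aff}P_j$, at most $j$ of those constraints already exclude that convex set.

Let $D$ contain the members of $R$ that occur among these constraints, for $1\le j\le q$, or among $h_1,\dots,h_q$. Then $|D|\le q(q+3)/2\le b$.

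Suppose $D\subseteq R'\subseteq R$, and let $P'$ be the polytope of $R'$ that contains $P_q$. The sets $P'\cap\operatorname{aff}P_j$ form a flag of faces of $P'$ with the same least points. Thus $\Delta\in\mathcal T(R')$.

*An exponential moment.* Let $n\ge2q+1$. Form independent samples $R'$ and $R''$, each containing every member of $H$ an independent Poisson number of times with mean $n/|H|$. Put $R=R'\cup R''$, counted with multiplicity.

A Poisson variable $Y$ with mean $\lambda$ satisfies $\mathbb EY^k=\lambda\mathbb E(Y+1)^{k-1}$. Minkowski's inequality and induction give $\|Y\|_k\le\lambda+k$. By (4.3), both $\mathbb E|\mathcal T(R)|$ and $\mathbb E|\mathcal T(R')|$ are at most $(6n)^q$.

Given $R$, each of its elements lies in $R'$ independently with probability $1/2$. Each $\Delta\in\mathcal T(R)$ therefore belongs to $\mathcal T(R')$ with conditional probability at least $2^{-b}$. Given $R'$, a simplex $\Delta\in\mathcal T(R')$ can belong to $\mathcal T(R)$ only if no member of $R''$ crosses it. That event has probability $e^{-n\mu(\Delta)}$. Consequently

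$$\mathbb E\sum_{\Delta\in\mathcal T(R)}e^{n\mu(\Delta)}\le2^b\,\mathbb E\sum_{\Delta\in\mathcal T(R)\cap\mathcal T(R')}e^{n\mu(\Delta)}\le2^b(6n)^q. \tag{4.4}$$

*Two levels.* For $s\ge1$, take $n=4bs^2$. Since $\log(48q^2s^2)\le4qs$, the right side of (4.4) is at most $e^{3bs}$. Some realization then has at most $e^{3bs}$ simplices, each with $\mu(\Delta)\le3bs/n\le1/s$. This preliminary bound holds for every bounded simplex and every multiset.

Now take $n=4bu$. Keep each $\Delta\in\mathcal T(R)$ for which $s=u\mu(\Delta)\le1$. Subdivide every other $\Delta$ by the preliminary bound, applied with this $s$ to the hyperplanes crossing $\Delta$. The pieces have $\mu\le\mu(\Delta)/s=1/u$, and their number is at most $e^{3bs}\le e^{-b}e^{n\mu(\Delta)}$. By (4.4), the expected total is at most $2(6n)^q=2(48q^2u)^q$. Some realization attains this bound.

*The whole space.* The map $\theta\mapsto(\theta,1)/(1+\sum_j\theta_j)$ sends the nonnegative orthant onto the standard simplex with one facet removed. It preserves hyperplane sections, interiors and the description of a simplex by $q+1$ inequalities. Apply the bounded case to the images of the hyperplanes that cross the orthant, and pull the cover back. Repeating this in all $2^q$ orthants proves the lemma. □

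**Theorem 4.3** (Data-independent certificate). *Let the losses in (2.1) be subquadratic, let $B$ be any nonempty closed box, and let $0<\varepsilon\le1$. There is an interval $\varepsilon$-certificate with at most $(3072q^3/\varepsilon)^q$ cells, each the intersection of $B$ with a simplex.*

*Proof.* If $F^\star=0$, the single cell $B$ suffices. Otherwise take admissible caps with $W\le2(q+1)F^\star$, and put $\eta=\varepsilon/(2(q+1))$. Apply Lemma 4.2 to $H(c,\eta)$ with $u=4/\eta\le16q/\varepsilon$. This gives at most $2(1536q^3/\varepsilon)^q$ simplices, each crossed by at most $N$ members.

If $\Delta$ meets $B$ at $\theta$, Lemmas 3.2 and 4.1 give

$$\sum_i\inf_{\Delta\cap B}f_i\ge L^c(\Delta)\ge F^c(\theta)-\eta W\ge(1-\varepsilon)F^\star.$$

The nonempty sets $\Delta\cap B$ form the required certificate. □

For an arctangent instance, $F^\star\le\pi V/2$ with $V=\sum_iv_i$. An absolute gap $0<\tau\le V$ therefore needs $O_q((V/\tau)^q)$ cells, at every scale $a$.

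4.3. **Computing the caps and the enclosure.** The caps in Lemma 3.2 depend on the unknown minimum. We compute suitable caps by optimality-based range reduction, a standard device in global optimization [14]. Lemma 3.1 forces each reduction to halve their sum.

A *sweep with parameter $\eta$* performs the following operations.

- It computes a cutting of $H(c,\eta)$ in which each simplex is crossed by at most $N$ members, and retains the simplices that meet $B$.
- On each retained $\Delta$, it computes $\inf_\Delta f_i^c$ and $\sup_\Delta f_i^c$ for every $i$.
- On each retained $\Delta$, it seeks a point of the polyhedron
$$\{\theta\in\Delta\cap B:|r_i(\theta)|\le T_i(c_i)\text{ for all }i\}. \tag{4.5}$$
Any point found replaces the incumbent $\widehat\theta$ if it lowers $U=F(\widehat\theta)$.

**Algorithm 1** Enclosure by cutting and range reduction.

Inputs: residuals, losses, $B$, a point $\theta_0\in B$ and $0<\varepsilon\le1$. Put $d=q+1$.

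1. If some $\theta\in B$ satisfies $|r_i(\theta)|\le T_i(0)$ for all $i$, return it with $L=U=0$ and the single cell $B$. Otherwise set $\widehat\theta=\theta_0$, $U=F(\theta_0)$ and $c_i=2U$ for all $i$.
2. Sweep with $\eta=1/(16d)$.
3. If $W>8dU$, let $A$ be the union of the retained simplices with $L^c(\Delta)\le2U$. Replace every $c_i$ by $\sup_Af_i^c$ and go to step 2.
4. Sweep with $\eta=\varepsilon/(32d)$. Return $\widehat\theta$, $U$, the cells $\Delta\cap B$ and $L=\min_\Delta L^c(\Delta)$, taken over the retained simplices.

**Theorem 4.4** (Global enclosure and its cost). *Let $q\ge2$ and let the losses be subquadratic. Algorithm 1 returns an interval $\varepsilon$-certificate with $O_q(\varepsilon^{-q})$ cells and values satisfying*

$$(1-\varepsilon/2)F^\star\le L\le F^\star\le F(\widehat\theta)=U\le(1+\varepsilon/2)F^\star. \tag{4.6}$$

*It uses $O_q(N)$ operations if $F^\star=0$, and otherwise*

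$$O_q\big(N\log\{2NF(\theta_0)/F^\star\}+N\varepsilon^{-q}\big). \tag{4.7}$$

*For an arctangent instance, a starting point can be computed so that the total is $O_q(N\log N+N\varepsilon^{-q})$.*

*Proof. One sweep.* By Lemma 2.1, step 1 detects exactly the case $F^\star=0$. Assume $F^\star>0$.

If $|H(c,\eta)|\le N$, the cutting is the single simplex $\mathbb R^q$. Otherwise use [3] with $u=|H(c,\eta)|/N\le4/\eta$. There are $O_q(\eta^{-q})$ simplices. The residual ranges, the linear program (4.5) and the evaluation of $F$ cost $O_q(N)$ on each. A sweep therefore costs $O_q(N\eta^{-q})$.

Suppose the caps are admissible. For a simplex containing $\theta^\star$, the set (4.5) is nonempty, and $F=F^c$ on that set. Lemmas 3.2 and 4.1 show that, after the sweep,

$$U\le F^\star+\eta W,\qquad F^\star-\eta W\le\min_\Delta L^c(\Delta)\le F^\star. \tag{4.8}$$

*Range reduction.* The initial caps are admissible. Suppose the current caps are admissible, and let $\theta\in B$ satisfy $F(\theta)\le2F^\star$. A simplex containing $\theta$ has $L^c(\Delta)\le F(\theta)\le2U$, so $\theta\in A$. Since $f_i(\theta)=f_i^c(\theta)$, the new caps are also admissible.

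By (4.2), $F^c\le2U+W/(16d)$ on $A$. Lemma 3.1, applied to the capped losses, bounds the new sum of caps by

$$2dU+W/16<W/4+W/16<W/2.$$

The sum starts at $2NF(\theta_0)$ and never falls below $F^\star$. Hence there are at most $\log_2\{2NF(\theta_0)/F^\star\}$ reductions.

When step 4 is reached, (4.8) gives $W\le8dU\le8dF^\star+W/2$, so $W\le16dF^\star$. The final sweep has $\eta W\le\varepsilon F^\star/2$. Now (4.8) proves (4.6) and the certificate property. Adding the costs of the sweeps gives (4.7).

*The arctangent starting point.* Put $G(\theta)=\max_iv_i\min\{|r_i(\theta)|/a,1\}$. Since

$$\tfrac\pi4\min\{t,1\}\le\arctan t\le\tfrac\pi2\min\{t,1\},$$

a minimizer $\theta_0$ of $G$ on $B$ has $F(\theta_0)\le2NF^\star$. Sort the weights so that $v_1\ge\dots\ge v_N$, and set $v_{N+1}=0$. Let $\tau_0=0$ and $\tau_k=\min_B\max_{i\le k}v_i|r_i|/a$. Then

$$\min_BG=\min_{0\le k\le N}\max\{\tau_k,v_{k+1}\}. \tag{4.9}$$

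Indeed, a point attaining $\tau_k$ has $G\le\max\{\tau_k,v_{k+1}\}$. Conversely, given $\theta\in B$, let $k$ count the weights larger than $G(\theta)$. These rows have $v_i|r_i(\theta)|/a\le G(\theta)$, and $v_{k+1}\le G(\theta)$.

Each $\tau_k$ is the value of a linear program in $q+1$ variables. The sequence $\tau_k$ is nondecreasing and $v_{k+1}$ is nonincreasing. Binary search therefore solves (4.9) with $O(\log N)$ linear programs. Substitution in (4.7) completes the proof. □

For $q=1$, repeated median selection replaces [3], and the term $N\varepsilon^{-1}$ acquires a factor $\log(2/\varepsilon)$. In every dimension, checking the bound on a returned cell requires only residual intervals and the original losses. The caps are not needed for that check.

## 5. Lower bounds for termwise relaxations

The instances in this section are arctangent instances with weights zero or one, so $f_i\le\pi/2$. Suppose a cell $C$ contains $z\pm w$ and $r_i(z+w)=0$. Convexity gives

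$$g_{i,C}(z)\le\tfrac12\{f_i(z+w)+f_i(z-w)\}\le\pi/4. \tag{5.1}$$

A wide cell thus loses half of the maximal contribution of many rows.

5.1. **Dependence on accuracy and dimension.** Let $\omega_q$ be the volume of the unit ball, so that $\omega_q\le(2\pi e/q)^{q/2}$. We use two classical results.

- An origin-symmetric convex body $Z$ and its polar satisfy the Blaschke–Santaló inequality $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le\omega_q^2$ [15].
- For independent samples from an absolutely continuous distribution on a Euclidean space, empirical frequencies converge almost surely to their probabilities, uniformly over closed convex sets [13].

**Theorem 5.1** (Necessary number of cells). *For every $q\ge1$ and $0<\varepsilon\le1/15$, there is an arctangent instance on $[-1,1]^q$ for which every $\varepsilon$-certificate has at least $(\sqrt q/(200\varepsilon))^q$ cells.*

*Proof. The instance.* Put $t=15\varepsilon\le1$ and $\rho=4t\sqrt{e/q}$. Use unit weights. Draw the rows independently, with $X_i$ standard Gaussian and $y_i$ independently uniform on $[-3,3]$. Fix a large $N$ and a realization with the following properties:

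- frequencies of closed convex sets differ from their probabilities by at most $t/84$;
- no $q+1$ residuals have a common zero;
- $(1-\varepsilon)(1-q/N)>1-t/14$.

The $(q+1)$st smallest absolute residual is continuous and positive on the compact box, so it is bounded below by some $\sigma>0$. Thus $F^\star\ge(N-q)\arctan(\sigma/a)$. Choose $a$ so small that

$$(1-\varepsilon)F^\star>\tfrac\pi2N(1-t/14). \tag{5.2}$$

*Large symmetric sets meet many zero hyperplanes.* Let $\|z\|_2\le1$, and let $Z$ be an origin-symmetric convex body of volume at least $\rho^q\omega_q$. Its support function $h_Z$ satisfies $\{X:h_Z(X)\le t\}=tZ^\circ$. Bounding the Gaussian density by its maximum gives

$$\mathbb P\{h_Z(X)\le t\}\le(2\pi)^{-q/2}(t/\rho)^q\omega_q\le4^{-q}\le\tfrac14.$$

Chebyshev's inequality gives $\mathbb P\{|Xz|>2\}\le1/4$. Conditional on any $X$ with $|Xz|\le2$, the event $|y-Xz|\le t$ has probability $t/3$. Hence

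$$\mathbb P\{|y-Xz|\le t<h_Z(X)\}\ge t/6.$$

This event is the difference of two nested closed convex sets in $(X,y)$. It therefore holds for at least $(t/6-t/42)N=tN/7$ rows, simultaneously for all choices of $z$ and $Z$. Since $X_iZ=[-h_Z(X_i),h_Z(X_i)]$, each of these residuals vanishes somewhere on $z+Z$.

*The volume of a cell.* Let $A$ be the intersection of a cell $C$ with the unit ball, and suppose $\operatorname{vol}A\ge(2\rho)^q\omega_q$. We use the averaging argument of Stein [16]. One has

$$\int\operatorname{vol}\{A\cap(2z-A)\}\,\mathrm dz=2^{-q}(\operatorname{vol}A)^2,$$

and the integrand vanishes outside $A$. For some $z\in A$, the symmetric body $Z=(A-z)\cap(z-A)$ thus has volume at least $\rho^q\omega_q$.

Because $z+Z\subseteq C$, inequality (5.1) applies at $z$ to at least $tN/7$ rows. Hence $\sum_ig_{i,C}(z)\le\frac\pi2N(1-t/14)$, contradicting (2.2) and (5.2).

Every cell therefore covers less than the fraction $(2\rho)^q$ of the unit ball. Finally, $2\rho=120\sqrt e\,\varepsilon/\sqrt q<200\varepsilon/\sqrt q$. □

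Theorems 4.3 and 5.1 prove (1.1). For fixed $q$, chords and exact termwise envelopes can improve on interval bounds by only a constant factor in the worst-case number of cells. This does not exclude large gains on particular data, such as those reported in [17].

5.2. **A prescribed sample size.** The arrangement bound and Theorem 4.3 together give the correct order for every sample size.

**Proposition 5.2** (Joint dependence on $N$ and $\varepsilon$). *Let $N\ge q$ and $0\le\varepsilon\le1$, with $1/0=\infty$. Among arctangent instances with $N$ rows on bounded boxes, the worst-case least size of an $\varepsilon$-certificate is $\Theta_q(\min\{N,1/\varepsilon\}^q)$.*

*Proof.* For the upper bound it remains to construct a $0$-certificate with $O_q(N^q)$ cells. We use the cellwise concavity underlying [17, Theorem 4.1]. Eliminate any fixed coordinates, and triangulate the arrangement of the zero hyperplanes and box facets. By (4.3), this takes $O_q(N^q)$ simplices. On each simplex in $B$, every $f_i$ is concave and so dominates its affine interpolant at the vertices. The sum of these interpolants is at least $F^\star$.

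For the lower bound, put $n=\lfloor N/q\rfloor$ and $B=[0,n]^q$. Take unit-weight residuals $k-\theta_j$ for $1\le k\le n$ and $1\le j\le q$, and give any remaining rows weight zero. At most $q$ of the unit-weight residuals have absolute value below $1/2$ at any point. For small $a$, therefore, $F^\star\ge\frac\pi2(qn-q-1)$.

Suppose two points of a cell differ by $w$ in some coordinate. Their segment meets at least $w-1$ zero hyperplanes. Applying (5.1) and (2.2) at its midpoint gives

$$qn-(w-1)/2\ge qn-q-1-\varepsilon qn.$$

Thus every coordinate width is at most $5q+2\varepsilon qn$. Comparison of volumes shows that at least $(\min\{n,1/\varepsilon\}/(7q))^q$ cells are needed. Since $n\ge N/(2q)$, the result follows. □

5.3. **Coordinate boxes.** The shape of the cells matters even after an arbitrary linear change of coefficients.

**Proposition 5.3** (No uniform bound for box subdivision). *There is a fixed set of arctangent losses with $q=2$ and $N=12$ that has the following property. Let $B$ be any parallelogram containing the disc of radius $\Lambda$ about the origin. Every $(1/25)$-certificate whose cells are parallelograms with edges parallel to those of $B$ has at least $\Lambda/21$ cells.*

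*Proof.* Let $n_1,n_2,n_3$ be unit vectors at angles $0^\circ,60^\circ,120^\circ$. Take unit weights, $a=1/200$ and residuals $j-\langle n_k,\theta\rangle$ for $j\in\{\pm1,\pm2\}$. At least nine residuals have absolute value at least $1/2$ at every point. Hence $F^\star\ge9\arctan100>8.9\,\pi/2$.

An edge direction makes an angle below $30^\circ$ with at most one of the three lines $\langle n_k,\theta\rangle=0$. Choose $k$ so that its line makes an angle of at least $30^\circ$ with both edge directions.

Suppose a cell $C$ contains a segment of this line with length $42$ and midpoint $z$. Then $C$ contains the parallelogram that has this diagonal and the prescribed edge directions. Its other vertices $z\pm w$ lie at distance

$$h=\frac{42}{\cot\alpha+\cot\beta}\ge\frac{42}{2\sqrt3}>12$$

from the line, where $\alpha,\beta\in[30^\circ,150^\circ]$ are the angles between the diagonal and the sides.

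For the row indexed by $(k,j)$, write $z$ as a convex combination of the zero of that residual on $[z-w,z+w]$ and the opposite endpoint. The endpoint has coefficient $|j|/(|j|+h)\le|j|/12$. The four minorants in direction $k$ thus sum to at most $\frac12\cdot\frac\pi2$ at $z$. All twelve sum to at most $8.5\,\pi/2<(24/25)F^\star$, contradicting (2.2).

Each cell therefore covers a length less than $42$ of a diameter of length $2\Lambda$. □

Here $F^\star/25>1/2$. Algorithm 1 of [17] consequently needs at least $\Lambda/21$ boxes to reach absolute gap $1/2$, whatever its branching rule, dual witnesses or linear preconditioning. Theorem 4.3 bounds the number of simplices for the same losses independently of $\Lambda$.

## 6. Certified comparisons of models

Consider finitely many models of the form (2.1), with dimensions $q_m$ and boxes that may be unbounded. As in [17], their scores are $C_m=2F_m^\star+\lambda q_m$ with $\lambda\ge0$. Theorem 5.1 of that paper shows that the score intervals eventually separate when the best model is unique. The required work can now be bounded in terms of the relative margin.

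**Corollary 6.1** (Cost of certified selection). *Suppose there are at least two models, each with $2\le q_m\le\bar q$, and that $\widehat m$ uniquely minimizes $C_m$. Put*

$$\gamma=\min_{m\ne\widehat m}(1-C_{\widehat m}/C_m).$$

*Without knowing $\gamma$, one can certify $\widehat m$ with $O_{\bar q}(\sum_m\gamma^{-q_m})$ cells. For arctangent models with $N$ rows each, this takes $O_{\bar q}\big(N\sum_m(\log N+\gamma^{-q_m})\big)$ operations.*

*Proof.* Run steps 1–3 of Algorithm 1 once for each model. Repeat step 4 with $\varepsilon=1,1/2,1/4,\dots$ until one upper score is below all other lower scores. By (4.6), each score interval contains $C_m$ and lies in $[(1-\varepsilon/2)C_m,(1+\varepsilon/2)C_m]$.

If $\varepsilon\le\gamma$, then $(1+\varepsilon/2)(1-\gamma)<1-\varepsilon/2$, so the intervals separate. The procedure therefore stops with $\varepsilon>\gamma/2$. The costs of the repeated sweeps form a geometric sum, and Theorem 4.4 gives both bounds. □

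## 7. Conclusion

For affine residuals and subquadratic losses, the number of cells needed for a relative enclosure is bounded in terms of the dimension and the accuracy alone. A bounded coefficient box is unnecessary. For the arctangent loss and fixed $q$, the order $\varepsilon^{-q}$ is optimal among termwise convex certificates. It is attained by a deterministic algorithm and cannot be attained uniformly with coordinate boxes.

The factor multiplying $1/\varepsilon$ in (1.1) is determined only between the orders $\sqrt q$ and $q^3$. The lower bounds use small loss scales and do not apply to relaxations that convexify several rows jointly. The explicit constant in Theorem 4.3 is an existence bound, whereas the constants in Theorem 4.4 are inherited from [3, 11]. We have not analyzed bit complexity or tested an implementation.
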